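\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}[Lemma]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\no}[1]{\,{:}#1{:}\,}

\begin{document}

\begin{center}
{\Large\bf A short proof of the Schr\"odinger--Virasoro constraints\\[2mm]
for Dyson's Brownian motion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{2mm}
\begin{quote}
\footnotesize
We study Dyson's Brownian motion of $N$ particles in a confining polynomial
potential, for any $\beta>0$ and any initial law with finite moments.
Unterberger attached to this process a generating functional on trajectories,
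and derived two families of constraints on it from the Schr\"odinger--Virasoro
algebra. We give a short proof of these constraints, as identities of formal
power series and also wherever the expectations converge absolutely. The
mode-by-mode computation of the original proof is replaced by one commutator of
differential operators and one application of It\^o's formula. The printed
statement needs two corrections, a sign and a factor $2$. We prove the
corrected statement, and show on a Gaussian example that both are necessary.
\end{quote}

\tableofcontents

\section{Introduction}

We first fix the model (\S0.1) and recall its equilibrium constraints (\S0.2).
The result and its relation to earlier work are described in \S0.3.

\subsection{The Langevin dynamics}

Dyson's Brownian motion \cite{Dys} is the system of ordered particles
$\lambda_1\le\dots\le\lambda_N$ governed by
\begin{equation}\label{eq:L}
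d\lambda_i=dB_i+\Big(\sum_{j\ne i}\frac{\beta}{\lambda_i-\lambda_j}
-b(\lambda_i)\Big)dt ,
\end{equation}
where the $B_i$ are independent Brownian motions with
$d\langle B_i,B_i\rangle_t=2\,dt$. We assume throughout that:
\begin{itemize}
\item[(i)] $N\ge1$ and $\beta>0$;
\item[(ii)] $b=V'$ is a real polynomial with $zb(z)\ge-C(1+z^2)$ on $\R$, as is
the case for every confining polynomial potential $V$;
\item[(iii)] $\lambda(0)$ is independent of $B$ and has finite moments of all
orders.
\end{itemize}
The solution then exists for all times, is unique, and has finite moments.
These standard facts are recalled in \S\ref{sec:app-sde}. Dots denote
derivatives in $t$, primes denote derivatives in the space variable $z$, and
\[ c:=\frac\beta2-1 . \]

\subsection{The constraints at equilibrium}

Let $\pi_k=\sum_i\lambda_i^k$ and
$\pi(z)=\sum_{k\ge0}\pi_kz^{-k-1}=\sum_i(z-\lambda_i)^{-1}$, and let
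$\oint dz$ extract the coefficient of $z^{-1}$. For a polynomial $u$ and
distinct $\lambda_i$, summing the residues at the $\lambda_i$ gives
\begin{equation}\label{eq:res}
\sum_iu(\lambda_i)=\oint u\pi\,dz,\qquad
\sum_i\sum_{j\ne i}\frac{\beta\,u(\lambda_i)}{\lambda_i-\lambda_j}
=\frac\beta2\oint(u\pi^2-u'\pi)\,dz .
\end{equation}
Integrating by parts along $\sum_iu(\lambda_i)\partial_{\lambda_i}$ against the
Gibbs weight $\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_ie^{-V(\lambda_i)}$
therefore shows that
\[ \oint\Big((bu+cu')\pi-\frac\beta2u\pi^2\Big)dz \]
has mean zero at equilibrium. When the $\pi_k$ are written as derivatives with
respect to the coefficients of $V$, these identities become the Virasoro
constraints on the partition function \cite{MM,AvM}.

\subsection{Results of the article}

The main theorem of Unterberger \cite[Theorem 4.1]{U} is a dynamical
counterpart of the first two Virasoro constraints. It concerns a generating
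functional $\cZ[\tau]$ of time-dependent parameters $\tau_k(t)$, and operators
$L^a_{-1},L^a_0$ built from a static and a dynamic free boson. It asserts that
\[ L^a_{-1}\cZ[\tau]=L^a_0\cZ[\tau]=0
\qquad\text{for all } a\in C_c^\infty(\R_+^*),\quad \R_+^*=(0,\infty). \]
We prove this under assumptions (i)--(iii), as an identity of formal power
series in $\tau$ and also wherever the expectations converge absolutely
(Theorem \ref{th:main}). The operators printed in \cite{U} contain a sign
misprint and a normalization error of a factor $2$, and do not annihilate
$\cZ$. Our theorem is about the corrected operators. The two changes are listed
right after its statement.

To our knowledge the only earlier proof is that of \cite[\S\S4.2--4.3]{U}. It
transforms the trajectories, applies Girsanov's formula, and splits the
variation into four contributions. Each contribution is expanded in the modes
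$\pi_k$, and the pieces are then reassembled, separately for $L_{-1}$ and
$L_0$, with the help of an equation of motion.

We keep the transformations and the use of Girsanov's formula, and remove the
expansion and the reassembly. The action defining $\cZ$ involves only the
one-particle operator
\begin{equation}\label{eq:D}
D:=-\partial_t+b(z)\partial_z+c\,\partial_z^2
\end{equation}
(the transpose of the operator called $D$ in \cite{U}), and two identities
account for all the terms of both constraints.
\begin{itemize}
\item[(a)] The variation of the action is the commutator of $D$ with the
generator of the transformation (Lemma \ref{lem:comm}). It gives the terms
which contain a factor $\tau$.
\item[(b)] The variation of the measure is a single stochastic integral, which
It\^o's formula expresses through the same operator $D$ (Lemma \ref{lem:ito}).
It gives the remaining terms.
\end{itemize}
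Identity (b) also makes the Girsanov density a locally bounded function of the
trajectory. This lets us justify the differentiation under the expectation,
which is formal in \cite{U}. The argument covers the range $\beta<1$, where
particles collide. No result of \cite{U} is used. The commutation relations
between the operators \cite[\S\S4.4--4.5]{U} are a separate statement, which we
neither need nor reprove.

The tools are classical. Deriving an integration by parts formula from
Girsanov's theorem is Bismut's method \cite{Bis}. It is combined with time
changes, for symmetries of stochastic differential equations, in
\cite{DMU,DDMU}. Scale and time changes of Dyson's Brownian motion are used
together with Girsanov's theorem in \cite{Lup}. It\^o's formula for linear
statistics, and its use to write exponential martingales as functions of the
trajectory, can be found in \cite{RS,Gui}. Lemma \ref{lem:comm} is a variant,
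for operators with a drift, of the action of the Schr\"odinger--Virasoro
algebra \cite{Hen} on Schr\"odinger operators \cite{UR}.

\subsection{Outline of the article}

Section 1 computes the effect of the transformations on the equation
\eqref{eq:L} and on the operator $D$. Section 2 contains the statement of the
theorem, its proof and the Gaussian example. The appendix collects background
on \eqref{eq:L} and on the Green function of $D$.

\section{The space-time transformations}

Fix two real functions $f,g\in C_c^\infty(\R_+^*)$ and put
\begin{equation}\label{eq:X}
\xi:=g(t)+\tfrac12\dot f(t)z,\qquad X:=f\partial_t+\xi\partial_z,\qquad
h:=\dot\xi+(\xi b)' .
\end{equation}
The vector fields $X$ are the Schr\"odinger--Virasoro generators. Note that
$\dot f=2\xi'$ and $\xi''=0$.

For small $\eps$, the map $t\mapsto s=t+\eps f(t)$ is a diffeomorphism of
$[0,\infty)$. We transform the trajectories by
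\begin{equation}\label{eq:transf}
\lambda_i^\eps(s):=r(t)\lambda_i(t)+\eps g(t),\qquad
r:=(1+\eps\dot f)^{1/2},\qquad ds=r^2dt .
\end{equation}

\begin{Lemma}[force change]\label{lem:force}
The process $\lambda^\eps$ starts from $\lambda(0)$ and solves \eqref{eq:L},
with new Brownian motions and an additional force $v_\eps(s,\lambda_i^\eps)$.
Here $v_\eps(s,z)$ is a polynomial in $z$ of bounded degree, whose coefficients
are smooth in $(\eps,s)$ and vanish for $s$ outside a fixed compact subset of
$\R_+^*$. Moreover $v_\eps=\eps h+O(\eps^2)$.
\end{Lemma}

\begin{proof}
The processes $B_i^\eps(s):=\int_0^tr\,dB_i$ are independent Brownian motions of
variance $2s$. The two-body force keeps its form because
$r\,dt/(\lambda_i-\lambda_j)=ds/(\lambda_i^\eps-\lambda_j^\eps)$. The rest of
$d\lambda_i^\eps$ is $(\dot r\lambda_i+\eps\dot g-rb(\lambda_i))\,dt$, so
\[ v_\eps(s,rz+\eps g)=b(rz+\eps g)-r^{-1}b(z)+r^{-2}(\dot rz+\eps\dot g). \]
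Since $r=1+\eps\xi'+O(\eps^2)$, the right-hand side is
$\eps(\xi b'+\xi'b+\dot\xi)+O(\eps^2)$.
\end{proof}

The same function $h$ governs the variation of $D$.

\begin{Lemma}[commutator]\label{lem:comm}
$(X+\dot f)D=DX+h\,\partial_z$.
\end{Lemma}

\begin{proof}
Using $\dot f=2\xi'$ and $\xi''=0$, we find
\[ [X,-\partial_t]=\dot f\partial_t+\dot\xi\partial_z,\qquad
[X,b\partial_z]=-\dot f\,b\partial_z+(\xi b)'\partial_z,\qquad
[X,c\partial_z^2]=-\dot f\,c\partial_z^2 . \]
The sum is $[X,D]=-\dot fD+h\partial_z$.
\end{proof}

\section{Dynamical constraints}

\subsection{Definitions and statement of the main result}

Let $\cP$ be the space of polynomials in $z$ whose coefficients are smooth,
compactly supported, complex functions of $t\in[0,\infty)$. They need not
vanish at $t=0$. For $u\in\cP$ set
\begin{equation}\label{eq:Lambda}
\Lambda(u):=\sum_i\int_0^\infty u(t,\lambda_i(t))\,dt
=\int dt\oint u\pi\,dz,\qquad
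M(u):=\sum_i\int_0^\infty u(t,\lambda_i(t))\,dB_i(t).
\end{equation}

\begin{Definition}[generating functional]
For $T=\sum_{k\ge0}\tau_k(t)z^k\in\cP$, let
\[ S:=\Lambda(DT),\qquad \langle Y\rangle_\tau:=\E\big[Ye^{-S}\big],\qquad
\cZ[\tau]:=\langle1\rangle_\tau . \]
Unless convergence is assumed, $e^{-S}$ is expanded as a formal power series in
$\tau$.
\end{Definition}

This is the functional $\cZ^{lin}$ of \cite[Definition 4.1]{U}. Indeed, writing
$b=\sum_lb_lz^l$ and integrating by parts in time, we get
\begin{equation}\label{eq:Sk}
S=\sum_k\int\tau_kS_k\,dt,\qquad
S_k=\dot\pi_k+c\,k(k-1)\pi_{k-2}+k\sum_lb_l\pi_{l+k-1}.
\end{equation}
Here $\dot\pi_k$ is a distribution which includes the initial jump
$\pi_k(0)\delta(t)$. This convention accounts for the initial condition, which
is left implicit in \cite{U}.

The action depends on $\tau$ only through $J:=DT=\sum_kJ_k(t)z^k$, so that
$\cZ[\tau]=\cW[DT]$ with $\cW[J]:=\E\,e^{-\Lambda(J)}$. The kernel $K$ of
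\cite{U} is the Green function which recovers the $\pi_k$ from the $S_k$ in
\eqref{eq:Sk}. Equivalently, it inverts $D$:
$\tau_l(s)=\sum_k\int_s^\infty J_k(t)K_{kl}(t-s)\,dt$. By the chain rule,
\begin{equation}\label{eq:K}
\Big(K*\frac{\delta}{\delta\tau}\Big)_k(t)
=\sum_l\int_0^tds\,K_{kl}(t-s)\frac{\delta}{\delta\tau_l(s)}
=\frac{\delta}{\delta J_k(t)} .
\end{equation}
If $\deg b\le1$, these sums are finite. Otherwise they are infinite, and are
handled formally in \cite{U}. We then take the right-hand side of \eqref{eq:K},
applied to $\cW$ before setting $J=DT$, as the meaning of the left-hand side
(see also \S\ref{sec:app-K}). In all cases \eqref{eq:K} inserts $-\pi_k(t)$ in
$\langle\,\cdot\,\rangle_\tau$. This is the property by which $K$ is introduced
in \cite[\S4.1]{U}.

\begin{Definition}[static and dynamic free bosons]\label{def:bosons}
With $\gamma:=\beta/2$, let
\begin{align*}
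\hat\phi(z,t)&:=\gamma^{-1/2}\,T'(t,z)
+\gamma^{1/2}\sum_{k\ge1}z^{-k-1}\frac{\delta}{\delta\tau_k(t)},\\
\hat\psi(z,t)&:=\gamma^{-1/2}\,T'(t,z)+\gamma^{1/2}\Big(-\frac Nz
+\sum_{k\ge1}z^{-k-1}\Big(K*\frac{\delta}{\delta\tau}\Big)_k(t)\Big).
\end{align*}
Normal ordering, denoted by colons, puts the derivatives to the right of the
$\tau_k$. On functionals of $\tau$, the symbol $a(t)\partial_t$ stands for
$\sum_k\int dt\,a(t)\dot\tau_k(t)\,\delta/\delta\tau_k(t)$.
\end{Definition}

\begin{Theorem}[dynamical constraints]\label{th:main}
Assume {\rm(i)--(iii)} of \S0.1. For $a\in C_c^\infty(\R_+^*)$ define
\begin{align*}
L^a_{-1}:={}&\frac1{\sqrt{2\beta}}\int dt\oint dz\,
\big\{\ddot a\,z-a\,(cb''+b'b)\big\}\hat\psi\\
&-\frac12\int dt\oint dz\,
\big\{(\dot a+ab')\no{\hat\psi^2}+a\no{\hat\phi^2}\big\},\\[1mm]
L^a_0:={}&-a(t)\partial_t+\frac1{2\sqrt{2\beta}}\int dt\oint dz\,
\big\{\tfrac12\dddot a\,z^2-\dot a\,\big(c(zb)''+(zb)'b\big)\big\}\hat\psi\\
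&-\frac14\int dt\oint dz\,
\big\{\big(\ddot a\,z+\dot a\,(zb)'\big)\no{\hat\psi^2}
+\dot a\,z\no{\hat\phi^2}\big\}.
\end{align*}
Then, as formal power series in $\tau$,
\begin{equation}\label{eq:main}
L^a_n\,\cZ[\tau]=0,\qquad n=-1,0 .
\end{equation}
With derivatives taken under the expectation, \eqref{eq:main} also holds as a
numerical identity at every $T\in\cP$ for which the expectations defining $\cZ$
and $L^a_n\cZ$ converge absolutely. This includes every purely imaginary $T$.
\end{Theorem}

\noindent{\bf Comparison with the printed statement.} The operators differ from
those of \cite[Theorem 4.1]{U} in two respects.
\begin{itemize}
\item[(1)] {\em Sign.} There, the terms $ab'\no{\hat\psi^2}$ and
$a\no{\hat\phi^2}$ of $L_{-1}^a$, and their two counterparts in $L_0^a$, have
the opposite sign. Our signs are the ones obtained in \cite[\S4.3]{U}.
\item[(2)] {\em Normalization.} There, the bosons carry $\beta$ in place of
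$\gamma$, and the linear terms carry $\beta^{-1/2}$ in place of
$(2\beta)^{-1/2}$. This doubles the terms which contain no factor $\tau$. The
cause is the change of measure formula \cite[(1.24)]{U}, which lacks the factor
$\frac12$ required by $d\langle B_i,B_i\rangle_t=2\,dt$.
\end{itemize}
We show in \S\ref{sec:example} that neither correction can be omitted.

\subsection{Integration by parts on trajectories}

\begin{Lemma}[It\^o's formula]\label{lem:ito}
If $U\in\cP$ vanishes at $t=0$, then
\[ M(U')=\Lambda(DU)-\frac\beta2\int dt\oint U'\pi^2\,dz . \]
\end{Lemma}

\begin{proof}
The process $\sum_iU(t,\lambda_i(t))$ vanishes at $t=0$ and for large $t$.
By It\^o's formula and \eqref{eq:res},
\[ 0=M(U')+\Lambda(\dot U+U''-bU')
+\frac\beta2\int dt\oint(U'\pi^2-U''\pi)\,dz . \qedhere \]
\end{proof}

\begin{Lemma}[integration by parts]\label{lem:ibp}
Let $X$ and $h$ be as in \eqref{eq:X}. For $J\in\cP$ and an entire function
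$\chi$, put
\[ F:=\chi(\Lambda(J)),\qquad
\delta F:=\chi'(\Lambda(J))\,\Lambda\big((X+\dot f)J\big). \]
If $F$ and $\delta F-\frac12FM(h)$ are integrable, then
$\E\big[\delta F-\frac12FM(h)\big]=0$.
\end{Lemma}

\begin{proof}
Choose $t_*$ beyond the supports of $f,g,J$, and let
$\|\lambda\|:=\max_{i,\,t\le t_*}|\lambda_i(t)|$. Set
\[ \rho_\eps:=\exp\big(\tfrac12M(v_\eps)-\tfrac14\Lambda(v_\eps^2)\big). \]
Until $\lambda$ leaves a given ball, the force $v_\eps$ is bounded, and by
Girsanov's theorem \cite[Ch.~VIII]{RY} the density $\rho_\eps$, stopped at that
time, adds this force to \eqref{eq:L}. By Lemma \ref{lem:force} and uniqueness
in law of stopped solutions (\S\ref{sec:app-sde}),
\begin{equation}\label{eq:gir}
\E\,[G(\lambda^\eps)]=\E\,[\rho_\eps\,G(\lambda)]
\end{equation}
for every bounded measurable function $G$ of the trajectory on $[0,t_*]$ which
vanishes for large $\|\lambda\|$.

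Next, uniformly on bounded sets of trajectories,
\begin{equation}\label{eq:exp}
F(\lambda^\eps)=F+\eps\,\delta F+O(\eps^2),\qquad
\rho_\eps=1+\tfrac\eps2M(h)+O(\eps^2).
\end{equation}
The first expansion holds because the value of $\Lambda(J)$ on $\lambda^\eps$ is
$\sum_i\int J(t+\eps f,\,r\lambda_i(t)+\eps g)\,(1+\eps\dot f)\,dt$. The second
holds because Lemma \ref{lem:ito} writes $M(v_\eps)$ as an ordinary time
integral of a polynomial in $\lambda(t)$, with coefficients smooth in
$(\eps,t)$.

It remains to cut off. For $R\ge1$ let
$\eta(\lambda):=\min\{1,(2-\|\lambda\|/R)_+\}$. Formula \eqref{eq:gir} with
$G=\eta F$ reads
\begin{equation}\label{eq:cut}
\E\big[\eta(\lambda)\big(F(\lambda^\eps)-\rho_\eps F(\lambda)\big)\big]
=\E\big[\big(\eta(\lambda)-\eta(\lambda^\eps)\big)F(\lambda^\eps)\big].
\end{equation}
The time change preserves $[0,t_*]$, so
$\big|\|\lambda^\eps\|-\|\lambda\|\big|\le C|\eps|(1+\|\lambda\|)$ with
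$C=C(f,g)$. Hence, for small $\eps$,
\[ |\eta(\lambda)-\eta(\lambda^\eps)|
\le4C|\eps|\,\mathbf 1_{R/2\le\|\lambda\|\le3R}. \]
Dividing \eqref{eq:cut} by $\eps$ and letting $\eps\to0$, we obtain from
\eqref{eq:exp}
\[ \Big|\E\big[\eta\,\big(\delta F-\tfrac12FM(h)\big)\big]\Big|
\le4C\,\E\big[|F|\,\mathbf 1_{\|\lambda\|\ge R/2}\big]. \]
Now let $R\to\infty$ and use dominated convergence.
\end{proof}

\subsection{Proof of the constraints}

By linearity we may take $a$ real. With the notation \eqref{eq:X}, let
$U:=\dot gz+\frac14\ddot fz^2+\xi b$. Then $U'=h$, and
\[ DU=-\ddot g\,z-\tfrac14\dddot f\,z^2+b(\xi b)'+c(\xi b)''
+\tfrac c2\ddot f . \]
Therefore $L^a_{-1}$ and $L^a_0$ are the cases $(f,g)=(0,a)$ and $(f,g)=(a,0)$
of the single operator
\begin{equation}\label{eq:Lgen}
L=\Big[-f(t)\partial_t-\frac12\int dt\oint\xi\no{\hat\phi^2}dz\Big]
-\frac12\int dt\oint h\no{\hat\psi^2}dz
-\frac1{\sqrt{2\beta}}\int dt\oint(DU)\,\hat\psi\,dz .
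\end{equation}
(The term $\frac c2\ddot f$ of $DU$ contributes a multiple of
$\int\ddot f\,dt=0$.) We apply the three terms to $\cZ$.

Since $\xi$ has degree at most one, only the cross term of $\no{\hat\phi^2}$
contributes to the residue. So the bracket is minus the derivative in the
direction $XT=f\dot T+\xi T'$, and it inserts $\Lambda(DXT)$. The absence of
$\delta/\delta\tau_0$ from $\hat\phi$ does not matter: the constant term
$\theta(t)$ of $\xi T'$ vanishes at $t=0$, so
$\Lambda(D\theta)=-N\int\dot\theta\,dt=0$.

In the other two terms, $\hat\psi$ inserts $\gamma^{-1/2}T'-\gamma^{1/2}\pi$,
and polynomials have no residue. Altogether,
\[ L\cZ=\Big\langle\Lambda(DXT)+\Lambda(hT')
-\frac\beta4\int dt\oint h\pi^2\,dz+\frac12\Lambda(DU)\Big\rangle_\tau . \]
By Lemma \ref{lem:comm}, the first two summands add up to
$\Lambda((X+\dot f)DT)$. By Lemma \ref{lem:ito}, the last two add up to
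$\frac12M(h)$. In the notation of Lemma \ref{lem:ibp} with $J=DT$, this says
\[ L\cZ=-\E\big[\delta F-\tfrac12FM(h)\big],\qquad F=e^{-S}. \]
The component of degree $m$ in $\tau$ is the same expression with
$F=(-S)^m/m!$. It vanishes by Lemma \ref{lem:ibp}, since all the variables
$\Lambda(u)$ and $M(u)$ have finite moments. When the expectations converge
absolutely, the lemma applies directly to $F=e^{-S}$. For imaginary $T$ they do
converge, because $|e^{-S}|=1$. This proves Theorem \ref{th:main}. \qed

\subsection{An example: the Hermite case}\label{sec:example}

We check the constants by a direct Gaussian computation. Let $b(z)=\omega z$
with $\omega>0$, let $a\ne0$ be real, and evaluate $L^a_{-1}\cZ$ at $T=a(t)z$.
Summing \eqref{eq:L} over $i$ gives $d\pi_1+\omega\pi_1dt=d\bar B$, where
$\bar B=\sum_iB_i$ has variance $2Nt$. Hence $S=\int a\,d\bar B$.

The linear term of $L^a_{-1}$ inserts
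\[ \frac12\int(\omega^2a-\ddot a)\pi_1\,dt
=\frac12\int(\dot a+\omega a)\,d\bar B , \]
which does not involve the initial condition. Its contribution is
$-N\int(\dot a+\omega a)a\,dt\cdot\cZ$. At this value of $T$,
\[ \oint\no{\hat\phi^2}dz=0,\qquad \oint\no{\hat\psi^2}dz=-2Na , \]
so the quadratic terms contribute $N\int(\dot a+\omega a)a\,dt\cdot\cZ$. The
total is zero, as it should be.

If the term $ab'\no{\hat\psi^2}$ is multiplied by $\sigma$ and the linear term
by $\kappa$, the total becomes
\[ (\sigma-\kappa)\,N\omega\int a^2\,dt\cdot\cZ . \]
The operator printed in \cite{U} has $(\sigma,\kappa)=(-1,2)$. Making only one
of the two corrections gives $(1,2)$ or $(-1,1)$. In all three cases the result
is nonzero, already at first order in $\tau$.

\section{Appendix}

\subsection{Existence, uniqueness and moments}\label{sec:app-sde}

A solution of \eqref{eq:L} is a continuous adapted process with
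$\lambda_1\le\dots\le\lambda_N$, whose inverse gaps $|\lambda_i-\lambda_j|^{-1}$
are locally integrable in time, and which satisfies \eqref{eq:L} in integrated
form. In particular the $\lambda_i$ are distinct for almost every $t$. For
Lipschitz $b$, any $\beta>0$ and any ordered starting point, a unique strong
solution exists by C\'epa and L\'epingle \cite[Theorem 3.1]{CL}. See also
\cite[Lemma 2]{Lep} for the integrability of the inverse gaps.

For $b$ as in (ii), truncation gives a solution up to a possible explosion
time. It satisfies
\[ d\pi_2=2\sum_i\lambda_i\,dB_i
+\Big(2N+\beta N(N-1)-2\sum_i\lambda_ib(\lambda_i)\Big)dt . \]
By (ii), the drift of $(1+\pi_2)^p$ is at most $C_p(1+\pi_2)^p$ for each
$p\ge1$. Stopping and Gronwall's lemma exclude explosion and give
$\sup_{t\le t_*}\E(1+\pi_2(t))^p<\infty$. Hence $\Lambda(u)$ and $M(u)$ have
moments of all orders for $u\in\cP$.

Uniqueness persists when a smooth time-dependent one-body force is added.
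Indeed, for strictly ordered $x,y$, with gaps $x_{ij}=x_j-x_i$ and
$y_{ij}=y_j-y_i$,
\[ \sum_i(x_i-y_i)\sum_{j\ne i}\Big(\frac1{x_i-x_j}-\frac1{y_i-y_j}\Big)
=\sum_{i<j}(x_{ij}-y_{ij})\Big(\frac1{x_{ij}}-\frac1{y_{ij}}\Big)\le0 . \]
Two solutions with the same noise therefore satisfy
$\frac d{dt}|x-y|^2\le C|x-y|^2$ for almost every $t$, as long as they stay in a
given ball. This is pathwise uniqueness up to the exit time of the ball. By the
Yamada--Watanabe theorem \cite[Ch.~IX]{RY}, the law of the stopped solution is
determined by the initial law.

\subsection{The Green function}\label{sec:app-K}

This paragraph is not needed in the proof. It compares \eqref{eq:K} with the
expansion of $K$ around a quadratic potential. Write
\[ D=D_0+\tilde b\,\partial_z,\qquad D_0=-\partial_t+A,\qquad
A=(b_0+b_1z)\partial_z+c\,\partial_z^2,\qquad \tilde b=\sum_{l\ge2}b_lz^l . \]
Since $A$ does not raise the degree, $D_0$ is a bijection of $\cP$, with
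\[ (D_0^{-1}J)(s)=\int_s^\infty e^{-(t-s)A}J(t)\,dt . \]
If $\tilde b=0$, this gives $e^{-tA}z^k=\sum_{l\le k}K_{kl}(t)z^l$, and
\eqref{eq:K} holds with finite sums.

In general, let $Q:=-\tilde b\,\partial_zD_0^{-1}$. The expansion of the Green
function to order $m$ in $b_2,b_3,\dots$ is
$G_m:=D_0^{-1}(1+Q+\dots+Q^m)$, and $DG_m=1-Q^{m+1}$. Differentiating with
respect to $\tau$ in the direction $G_mJ\in\cP$ thus inserts
\[ -\Lambda(J)+\Lambda(Q^{m+1}J). \]
The coefficients of $Q^{m+1}J$ are homogeneous of degree $m+1$ in
$b_2,b_3,\dots$. So the series for $K*\delta/\delta\tau$ reproduces the
insertion of $-\pi$ to every order, in agreement with \eqref{eq:K}.

\end{document}
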